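# A Short Proof of the Suboptimality Bound for Model-based Reinforcement Learning in Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the finite-sample guarantee of Hong, Qi and Xu (2024) for conservative model-based policy learning in confounded partially observable Markov decision processes (POMDPs). The algorithm, its tuning and the bound are unchanged. First, one telescoping identity yields both the identification of policy values and the error decomposition. Then a triangle inequality, together with concentration of a bounded average in a Hilbert space, controls the confidence regions. No convergence theory for the second-stage estimator and no empirical process theory is needed. In particular, the eigenvalue decay condition and the second-stage source condition can be dropped.

## 1. Introduction

Offline reinforcement learning (RL) seeks a good policy from trajectories that were collected earlier. When the behavior policy acted on a state missing from the records, the data come from a confounded POMDP, and a model fitted directly to the observations is biased.

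A line of work removes this bias by treating observations as proxies for the hidden state (e.g., Tennenholtz et al., 2020; Bennett & Kallus, 2021; Shi et al., 2022). Lu et al. (2022) combined this idea with pessimism to learn a policy under partial coverage in a model-free way. Hong, Qi and Xu (2024), henceforth HQX, developed the model-based counterpart. Their main result, Theorem 4.2, bounds the suboptimality of the learned policy with no dependence on the size of the policy class. Venkatesh & Malikopoulos (2026) analyzed a cross-fitted version of the estimator, but left guarantees for policy optimization to future work. The original proof is the only one we know of.

In this article, we reprove that theorem while avoiding the three long parts of the original argument.

1. HQX expand products of integral kernels three times: for identification, for reward errors and for transition errors. We telescope once along the true trajectory, for an *arbitrary* candidate model. Identification is the case of zero residual.
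2. HQX derive a rate for the second-stage estimator from a five-term operator decomposition, following Caponnetto & De Vito (2007) and Mastouri et al. (2021). We use only that its empirical risk lies between zero and that of the true bridge function.
3. HQX obtain uniform convergence from localized Rademacher complexities. The risk is a quadratic form, so it suffices to control one second-moment operator. The resulting error $N_2^{-1/2}$ is already below the required $N_2^{-\gamma/(2\gamma+2)}$.

Our contribution is this shorter route, and its tools are known. The telescoping is a form of the simulation lemma (Kearns & Singh, 2002). Cai et al. (2022) used a closely related Bellman recursion with bridge kernels for online POMDPs. The candidate value functions, the use of completeness and the weight-bridge change of measure come from HQX. The first-stage ridge calculation is that of Smale & Zhou (2007), applied to conditional mean embeddings by Singh et al. (2019). For concentration of second-moment operators, see Shawe-Taylor & Cristianini (2003) and Rosasco et al. (2010). The final pessimism step is standard (Xie et al., 2021; Uehara & Sun, 2021). The only concentration result we quote without proof is McDiarmid's inequality.

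## 2. Preliminaries

The POMDP has horizon $T$, state space $\mathcal S$, a finite action space $\mathcal A$, and an observation space $\mathcal O$ of volume $v\in(0,\infty)$. At step $t$, the hidden state $S_t$ emits $O_t\sim\mathcal E_t(\cdot\mid S_t)$ and an action $A_t$ is taken. The reward $R_t\in[-1,1]$ and the state $S_{t+1}$ are then drawn from a law that depends only on $(S_t,A_t)$. As in HQX, observations and rewards have conditional densities, and the law of $O_1$ is known.

Write $H_t=(O_1,A_1,\dots,O_t,A_t)$. A target policy draws $A_t\sim\pi_t(\cdot\mid O_t,H_{t-1})$ and has value $\mathcal V(\pi)=\mathbb E^\pi\sum_tR_t$. The policy class $\Pi$ contains an optimal policy $\pi^*$, and $\mathrm{SubOpt}(\pi)=\mathcal V(\pi^*)-\mathcal V(\pi)$. The data are i.i.d. observed trajectories of a behavior policy $A_t\sim\pi^b_t(\cdot\mid S_t)$, each with a baseline covariate $O_0$.

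**Notations.** An unmarked $\mathbb E$ refers to the offline law. Put $W_t=(A_t,O_t)$ and $X_t=(A_t,H_{t-1},O_0)$. We treat rewards and dynamics together through an index $j$:

$$
Y_j=(R_t,O_t)\ \text{ for } j=(R,t),\ t\le T,\qquad Y_j=(O_{t+1},O_t)\ \text{ for } j=(D,t),\ t<T.
$$

Whenever $j$ appears, $t$ is its time index, and $J_t$ denotes the set of indices at time $t$. Points of the range $\mathcal Y_j$ are written $y=(u,o)$, and $\mathrm{vol}(\mathcal Y_j)$ is $2v$ or $v^2$. Identities in $y$ hold for almost every $y$. The offline density of $Y_j$ given $X_t=x$ is $p_j(y\mid x)$. Norms of operators are Hilbert–Schmidt norms.

## 3. Methods

This section recalls the method of HQX: identification in Section 3.1, estimation in Section 3.2 and policy optimization in Section 3.3.

### 3.1. Policy Value Identification

For a family $\mathbf b=(b_j)$ of bounded functions on $\mathcal A\times\mathcal O\times\mathcal Y_j$, define the residuals

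$$
\rho_j(X_t,y)=\mathbb E[b_j(W_t,y)\mid X_t]-p_j(y\mid X_t).
$$

**Assumption 3.1.** For all $t$, $O_0\perp\!\!\!\perp(O_t,O_{t+1},R_t)\mid S_t,A_t,H_{t-1}$.

**Assumption 3.2 (Existence of bridge functions).** Some family $\mathbf b^*$ has $\rho_j=0$ for all $j$.

**Assumption 3.3 (Completeness).** If $\mathbb E[g(S_t,A_t)\mid X_t]=0$ almost surely, then $g=0$ almost surely.

*Remark 3.4.* We read the conclusion of Assumption 3.3 as saying that $g(S_t,a)=0$ for every $a$, almost surely under each target policy. HQX use it in this way when they substitute it into integrals over all states, for arbitrary actions, in their (45)–(49). The reading is automatic if the offline density of $(S_t,A_t)$ is positive, and it bounds no density ratio. Identification needs some such reading, since the data say nothing about an action that is never taken.

The value that $\mathbf b$ assigns to a policy is

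$$
\mathcal V(\pi,\mathbf b)=\sum_{t=1}^T\int r\;b_{R,t}(a_t,\tilde o_t,r,o_t)\prod_{i=1}^{t}\pi_i(a_i\mid o_i,h_{i-1})\prod_{i=1}^{t-1}b_{D,i}(a_i,\tilde o_i,\tilde o_{i+1},o_i)\;p(\tilde o_1).\tag{1}
$$

Here $p(\tilde o_1)$ is the density of $O_1$, and the integral runs over $r,h_t,\tilde o_1,\dots,\tilde o_t$, with actions summed.

**Theorem 3.5 (Identification; HQX).** *Under Assumptions 3.1–3.3, $\mathcal V(\pi,\mathbf b^*)=\mathcal V(\pi)$ for every target policy $\pi$.*

The proof is in Appendix B.

### 3.2. Estimation of Bridge Functions

Let $\phi$ denote the feature maps of separable reproducing kernel Hilbert spaces $\mathcal H_{\mathcal W_t}$, $\mathcal H_{\mathcal X_t}$ and $\mathcal H_{\mathcal Y_j}$. Let $\mathcal B_j\subset\mathcal H_{\mathcal W_t}\otimes\mathcal H_{\mathcal Y_j}$ be the candidate class, and put $\mathcal B=\prod_j\mathcal B_j$. With $\bar Y_j$ uniform on $\mathcal Y_j$ and independent of everything else, the population risk is

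$$
\mathcal L_j(b_j)=\mathbb E\,\rho_j(X_t,\bar Y_j)^2 .
$$

Split the data into samples of sizes $N_1$ and $N_2$, with averages $\widehat{\mathbb E}_1$ and $\widehat{\mathbb E}_2$. Each trajectory in the second sample receives its own copy of $\bar Y_j$.

**Stage 1.** The first sample gives a density estimate $\widehat p_j$ and the operator

$$
\widehat\Gamma_t=\arg\min_\Gamma\ \widehat{\mathbb E}_1\|\phi(W_t)-\Gamma\phi(X_t)\|^2+\lambda_1\|\Gamma\|^2 .
$$

**Stage 2.** The estimator $\widehat b_j$ minimizes

$$
\widehat{\mathcal L}_j(b)=\widehat{\mathbb E}_2\Big(\big\langle b,\widehat\Gamma_t\phi(X_t)\otimes\phi(\bar Y_j)\big\rangle-\widehat p_j(\bar Y_j\mid X_t)\Big)^2+\lambda_2\|b\|^2 .
$$

Our proof applies whether the minimum is taken over $\mathcal B_j$ or over the whole Hilbert space.

### 3.3. Conservative Policy Optimization within Confidence Regions

Set $\alpha_j=\alpha$ for $j=(R,t)$ and $\alpha_j=\beta$ for $j=(D,t)$. The algorithm returns

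$$
\widehat\pi\in\arg\max_{\pi\in\Pi}\ \inf_{\mathbf b\in\mathrm{conf}}\mathcal V(\pi,\mathbf b),\qquad
\mathrm{conf}=\big\{\mathbf b\in\mathcal B:\ \widehat{\mathcal L}_j(b_j)-\widehat{\mathcal L}_j(\widehat b_j)\le\alpha_j\ \text{ for all } j\big\}.
$$

## 4. Theoretical Results

Fix $\gamma>0$ and $c_1,c_2\in(1,2]$. The tuning of HQX is

$$
\lambda_1=N_1^{-\frac1{c_1+1}},\qquad\lambda_2=N_2^{-\frac{\gamma}{\gamma c_2+1}},\qquad N_1=\Big\lceil N_2^{\frac{c_1+1}{c_1-1}\cdot\frac{\gamma(c_2+1)}{\gamma c_2+1}}\Big\rceil .\tag{2}
$$

Put $\varepsilon=N_2^{-\gamma/(2\gamma+2)}$. Comparing exponents gives

$$
N_2^{-1/2}\le\varepsilon,\qquad N_1^{-1/2}\le N_1^{-\frac{c_1-1}{c_1+1}}\le\lambda_2^{c_2+1}\le\lambda_2\le\varepsilon .\tag{3}
$$

**Assumption 4.1.** There are constants $\kappa,m,K,M_R,M_D$ such that, for all $j$ and $t$:

(a) (Partial coverage). The following density ratio exists and is represented by a function $w_t$:

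$$
\mathbb E[w_t(X_t,o)\mid S_t,A_t,H_{t-1}]=\frac{p^{\pi^*}(S_t,H_{t-1})\,\pi_t^*(A_t\mid o,H_{t-1})}{p^{\pi^b}(S_t,H_{t-1})\,\pi_t^b(A_t\mid S_t)} .\tag{4}
$$

Moreover, $C_t^{\pi^*}:=\big(\int\mathbb E\,w_t(X_t,o)^2\,do\big)^{1/2}<\infty$.

(b) (Density estimation). Both $p_j$ and $\widehat p_j$ take values in $[0,m]$. For each $\eta\in(0,1/2]$, with probability at least $1-\eta$,

$$
\mathbb E_{X_t}\int|\widehat p_j-p_j|(y\mid X_t)\,dy\le K\varepsilon\log(1/\eta).
$$

(c) (Conditional mean operator). The feature maps have norm at most $\kappa$, and $\mathbb E[\phi(W_t)\mid X_t]=\Gamma_t\phi(X_t)$. Here $\Gamma_t=G_t\Sigma_t^{(c_1-1)/2}$, with $\|G_t\|\le K$ and $\Sigma_t=\mathbb E[\phi(X_t)\otimes\phi(X_t)]$.

(d) (Realizability and boundedness). The class $\mathcal B_j$ contains $b_j^*$ and lies in the unit ball. Its members are uniformly bounded by $M_R$ if $j=(R,t)$, and by $M_D$ if $j=(D,t)$.

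These conditions add nothing to those of HQX, who state some of theirs in the appendix. Part (a) is their (19) and Assumption 4.1(a). Part (c) comes from their Assumptions D.7, D.8 and D.10, which define $c_1$. Part (d) is their Assumptions 4.1(d), 4.1(f) and D.16(d). Part (b) comes from their Assumptions 4.1(b) and 4.1(f). Their main text leaves the density estimation rate unnamed, and their proof inserts the rate of maximum likelihood over a finite class, in their (132) and (136). Lemma A.2 verifies (b) for that estimator.

The horizon enters through the candidate value functions. Given $\pi$ and $\mathbf b$, set $U_{T+1}=0$ and

$$
U_t(\tilde o,h)=\sum_{j\in J_t}\int\sum_a\pi_t(a\mid o,h)\,f_j(a,h,y)\,b_j(a,\tilde o,y)\,dy,\tag{5}
$$

where, for $y=(u,o)$,

$$
f_{R,t}(a,h,y)=u,\qquad f_{D,t}(a,h,y)=U_{t+1}\big(u,(h,o,a)\big).
$$

These are the functions of Definition D.2 in HQX, written recursively. Let $\bar U_t=\sup_{\mathbf b\in\mathcal B}\|U_t\|_\infty$ for $\pi=\pi^*$. This is always finite, since $\bar U_t\le 2vM_R+v^2M_D\bar U_{t+1}$. Assumption D.3 of HQX, under which their error decomposition is stated, gives $\bar U_{t+1}\le T-t$.

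Below, $\ell=\log(T/\delta)$ with $\delta\in(0,1)$ and $T/\delta\ge2$. Constants hidden in $\lesssim$ depend only on $\kappa,m,K,v$.

**Theorem 4.2.** *Suppose that Assumptions 3.1–3.3 and 4.1 hold, and use the tuning (2). There is a constant $c=c(\kappa,m,K,v)$ such that, for $\alpha=cM_R\ell\varepsilon$ and $\beta=cM_D\ell\varepsilon$, with probability at least $1-\delta$,*

$$
\mathrm{SubOpt}(\widehat\pi)\lesssim\Big(\sum_{t=1}^T\big(\sqrt{M_R}+\bar U_{t+1}\sqrt{M_D}\big)C_t^{\pi^*}\Big)\sqrt{\ell\varepsilon}.
$$

*In particular, when $\bar U_{t+1}\le T-t$ as in HQX, we obtain their bound*

$$
\mathrm{SubOpt}(\widehat\pi)\lesssim\Big(\sum_{t=1}^T\big(\sqrt{M_R}+(T-t)\sqrt{M_D}\big)C_t^{\pi^*}\Big)\sqrt{\log(T/\delta)}\;N_2^{-\frac{\gamma}{4\gamma+4}} .
$$

The proof is in Appendix C.

*Remark 4.3.* HQX also assume polynomial eigenvalue decay and a second-stage source condition (their Assumptions 4.1(e) and D.16(a), (b)). We use neither, so $\gamma$ and $c_2$ are only tuning parameters. In fact, with $\lambda_1$ as in (2), the first bound holds for any $\lambda_2,N_1,\varepsilon$ that satisfy Assumption 4.1(b) and

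$$
\varepsilon\ge\max\big\{N_2^{-1/2},\ \lambda_2,\ N_1^{-(c_1-1)/(c_1+1)}\big\}.
$$

For the maximum likelihood estimator, take $\varepsilon=\lambda_2=N_2^{-1/2}$ and $N_1\ge N_2^{(c_1+1)/(2c_1-2)}$. This gives the rate $N_2^{-1/4}$, which is faster than $N_2^{-\gamma/(4\gamma+4)}$ for every $\gamma$.

## 5. Discussion

The guarantee rests on two facts. The value error of any candidate is a sum of one-step residuals, and the empirical risk is uniformly close to the population risk. The second fact involves no policy, which explains why $\Pi$ may be arbitrarily large.

Two limitations of the original result remain. The polynomial dependence on $T$ relies on a bound for $\bar U_t$ over the whole candidate class, and the rate is measured in $N_2$, which under (2) is much smaller than the total sample size.

## A. Auxiliary Lemmas

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|\le B$. With probability at least $1-\eta$,*

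$$
F:=\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{B\big(1+\sqrt{2\log(1/\eta)}\big)}{\sqrt n}.
$$

*Proof.* McDiarmid's (1989) inequality states that if changing any one of $n$ independent arguments changes $F$ by at most $d$, then $F\le\mathbb EF+d\sqrt{n\log(1/\eta)/2}$ with probability at least $1-\eta$. Here $d=2B/n$, and $(\mathbb EF)^2\le\mathbb EF^2\le B^2/n$. ∎

The next lemma is classical (see van de Geer, 2000; Agarwal et al., 2020). Its only role is to show, together with (3), that the density estimator used by HQX satisfies Assumption 4.1(b).

**Lemma A.2.** *Let $\widehat p$ maximize the likelihood of $n$ i.i.d. pairs $(X,Y)$ over a finite class $\mathcal P$ of conditional densities that contains the true density $p$. With probability at least $1-\eta$, $\mathbb E_X\int|\widehat p-p|\,dy\le\sqrt{8\log(|\mathcal P|/\eta)/n}$.*

*Proof.* For $p'\in\mathcal P$, let $d(p')^2=\mathbb E_X\int(\sqrt{p'}-\sqrt p)^2dy$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $p'$ has likelihood at least that of $p$ is at most $(1-d(p')^2/2)^n\le e^{-nd(p')^2/2}$. A union bound gives $d(\widehat p)^2\le2\log(|\mathcal P|/\eta)/n$ with probability at least $1-\eta$. By Cauchy–Schwarz, $\mathbb E_X\int|\widehat p-p|\,dy\le2d(\widehat p)$. ∎

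## B. Proof of Theorem 3.5

For $y=(u,o)$, let $q_j(y\mid s,a)$ be $\mathcal E_t(o\mid s)$ times the density at $u$ of the reward, or of the next observation, when action $a$ is taken in state $s$. This function does not depend on the policy. For any bounded $\mathbf b$, define the latent residual

$$
e_j(s,a,y)=\int b_j(a,\tilde o,y)\,\mathcal E_t(\tilde o\mid s)\,d\tilde o-q_j(y\mid s,a).
$$

**Lemma B.1.** *Under Assumption 3.1, for every target policy $\pi$ and every bounded $\mathbf b$,*

$$
\mathbb E[e_j(S_t,A_t,y)\mid X_t]=\rho_j(X_t,y),\tag{6}
$$

$$
\mathcal V(\pi,\mathbf b)-\mathcal V(\pi)=\sum_j\int\mathbb E^\pi\Big[\sum_a\pi_t(a\mid o,H_{t-1})\,f_j(a,H_{t-1},y)\,e_j(S_t,a,y)\Big]dy .\tag{7}
$$

*Proof.* Offline, $A_t$ is drawn from $S_t$ alone. Hence, given $(S_t,A_t,H_{t-1})$, the density of $O_t$ is $\mathcal E_t(\cdot\mid S_t)$ and that of $Y_j$ is $q_j(\cdot\mid S_t,A_t)$. By Assumption 3.1, conditioning also on $O_0$ changes neither. The tower property gives (6).

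Unrolling (5) gives (1), that is, $\mathcal V(\pi,\mathbf b)=\mathbb E\,U_1(O_1)$. The law of $O_1$ does not depend on the policy and $U_{T+1}=0$, so telescoping gives

$$
\mathcal V(\pi,\mathbf b)-\mathcal V(\pi)=\sum_{t=1}^T\mathbb E^\pi\big[U_t(O_t,H_{t-1})-R_t-U_{t+1}(O_{t+1},H_t)\big].
$$

Condition the $t$-th term on $(S_t,H_{t-1})=(s,h)$. Under $\pi$, the density of $O_t$ is then $\mathcal E_t(\cdot\mid s)$ and that of $(A_t,Y_j)$ is $\pi_t(a\mid o,h)\,q_j(y\mid s,a)$. Therefore:

- the conditional mean of $U_t(O_t,h)$ is (5) with $b_j$ replaced by $\int b_j(a,\tilde o,y)\,\mathcal E_t(\tilde o\mid s)\,d\tilde o$;
- the conditional mean of $R_t+U_{t+1}(O_{t+1},H_t)$ is (5) with $b_j$ replaced by $q_j(y\mid s,a)$.

Subtracting gives (7). All integrals converge absolutely, because $b_j$ and $f_j$ are bounded, $\mathcal Y_j$ has finite volume and $q_j$ is a density. ∎

Now take $\mathbf b=\mathbf b^*$. Then $\rho_j=0$, so $e_j=0$ by (6) and Assumption 3.3. The right side of (7) vanishes, which proves Theorem 3.5. ∎

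## C. Proof of Theorem 4.2

We use two lemmas, proved in Appendix D under the hypotheses of the theorem.

**Lemma C.1 (Error decomposition).** *For every $\mathbf b\in\mathcal B$,*

$$
|\mathcal V(\pi^*,\mathbf b)-\mathcal V(\pi^*)|\le 2v^{1/2}\sum_{t=1}^TC_t^{\pi^*}\sqrt{\mathcal L_{R,t}(b_{R,t})}+v^{3/2}\sum_{t=1}^{T-1}C_t^{\pi^*}\bar U_{t+1}\sqrt{\mathcal L_{D,t}(b_{D,t})}.
$$

**Lemma C.2 (Uniform deviation).** *With probability at least $1-\delta$, for all $j$ and all $b\in\mathcal B_j$,*

$$
\big|\widehat{\mathcal L}_j(b)^{1/2}-\mathcal L_j(b)^{1/2}\big|\lesssim\sqrt{\ell\varepsilon}.
$$

Integrating the equation $\rho_j=0$ for $b_j^*$ over $y$ shows that $M_R\ge1/(2v)$ and, if $T>1$, that $M_D\ge1/v^2$. So for $c$ large enough, the deviation in Lemma C.2 is at most $\sqrt{\alpha_j}$. Work on this event.

Since $\mathcal L_j(b_j^*)=0$, we have

$$
0\le\widehat{\mathcal L}_j(\widehat b_j)\le\widehat{\mathcal L}_j(b_j^*)\le\alpha_j .
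$$

Thus $\mathbf b^*\in\mathrm{conf}$. Also, every $\mathbf b\in\mathrm{conf}$ has $\widehat{\mathcal L}_j(b_j)\le2\alpha_j$, and hence $\mathcal L_j(b_j)^{1/2}\le3\sqrt{\alpha_j}$. Theorem 3.5, the definition of $\widehat\pi$ and Lemma C.1 now give

$$
\begin{aligned}
\mathcal V(\widehat\pi)=\mathcal V(\widehat\pi,\mathbf b^*)&\ge\inf_{\mathbf b\in\mathrm{conf}}\mathcal V(\widehat\pi,\mathbf b)\ge\inf_{\mathbf b\in\mathrm{conf}}\mathcal V(\pi^*,\mathbf b)\\
&\ge\mathcal V(\pi^*)-3\sum_{t=1}^TC_t^{\pi^*}\big(2v^{1/2}\sqrt\alpha+v^{3/2}\,\bar U_{t+1}\sqrt\beta\big).
\end{aligned}
$$

Substituting $\alpha$ and $\beta$ proves Theorem 4.2. ∎

## D. Proofs of Lemmas

### D.1. Proof of Lemma C.1

Take $\pi=\pi^*$ in (7). The denominator in (4) is the offline density of $(S_t,H_{t-1},A_t)$. Hence the $j$-th term equals

$$
\int\mathbb E\big[w_t(X_t,o)\,f_j(A_t,H_{t-1},y)\,e_j(S_t,A_t,y)\big]dy=\int\mathbb E\big[w_t(X_t,o)\,f_j(A_t,H_{t-1},y)\,\rho_j(X_t,y)\big]dy .
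$$

The left side follows from (4) by conditioning on $(S_t,A_t,H_{t-1})$, and the right side from (6) by conditioning on $X_t$. The products are integrable because $\mathbb E[\,|e_j|\mid X_t]\le\|b_j\|_\infty+m$. By Cauchy–Schwarz, the term is at most

$$
\|f_j\|_\infty\cdot\big(\mathrm{vol}(\mathcal Y_j)/v\big)^{1/2}C_t^{\pi^*}\cdot\big(\mathrm{vol}(\mathcal Y_j)\,\mathcal L_j(b_j)\big)^{1/2}
$$

in absolute value. Sum over $j$, using $|f_{R,t}|\le1$ and $|f_{D,t}|\le\bar U_{t+1}$. ∎

### D.2. Proof of Lemma C.2

Fix $j$ and drop the indices. We use Lemma A.1 twice and Assumption 4.1(b) once, each with $\eta=\delta/(6T)$, so that $\log(1/\eta)\le4\ell$. There are fewer than $2T$ indices, so the total failure probability is at most $\delta$.

**Stage 1.** Put $\widehat\Sigma=\widehat{\mathbb E}_1[\phi(X)\otimes\phi(X)]$ and

$$
\Gamma'=\Gamma\Sigma(\Sigma+\lambda_1)^{-1},\qquad\xi=\big(\phi(W)-\Gamma'\phi(X)\big)\otimes\phi(X).
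$$

Then $\|\xi\|\le\kappa^2(1+\|\Gamma\|)\lesssim1$ and $\mathbb E\xi=(\Gamma-\Gamma')\Sigma=\lambda_1\Gamma'$. The normal equation $\widehat\Gamma(\widehat\Sigma+\lambda_1)=\widehat{\mathbb E}_1[\phi(W)\otimes\phi(X)]$ therefore reads

$$
(\widehat\Gamma-\Gamma')(\widehat\Sigma+\lambda_1)=(\widehat{\mathbb E}_1-\mathbb E)\xi .
$$

With $\theta=(c_1-1)/2$, we also have $\Gamma-\Gamma'=G\,\lambda_1\Sigma^{\theta}(\Sigma+\lambda_1)^{-1}$, and $\lambda_1x^\theta/(x+\lambda_1)\le\lambda_1^\theta$ for $x\ge0$. Lemma A.1, (2) and (3) give

$$
\|\widehat\Gamma-\Gamma\|\lesssim\frac{\sqrt\ell}{\lambda_1\sqrt{N_1}}+\lambda_1^{\theta}=(\sqrt\ell+1)\,N_1^{-\frac{c_1-1}{2(c_1+1)}}\lesssim\sqrt{\ell\varepsilon}.\tag{8}
$$

**Stage 2.** Condition on the first sample. In the Hilbert space $(\mathcal H_{\mathcal W}\otimes\mathcal H_{\mathcal Y})\oplus\mathbb R$, set

$$
z=\big(\Gamma\phi(X)\otimes\phi(\bar Y),\ \widehat p(\bar Y\mid X)\big),\qquad g_b=\langle(b,-1),z\rangle .
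$$

By the reproducing property and Assumption 4.1(c), $g_b=\rho+p-\widehat p$ at $(X,\bar Y)$, where $\rho$ is the residual of $b$. Also $\|z\otimes z\|=\|z\|^2\le\kappa^4+m^2$. For every $b$ with $\|b\|\le1$,

$$
\begin{aligned}
\big|\widehat{\mathcal L}(b)^{1/2}-(\widehat{\mathbb E}_2g_b^2)^{1/2}\big|&\le\sqrt{\lambda_2}+\kappa^2\|\widehat\Gamma-\Gamma\|,\\
\big|(\widehat{\mathbb E}_2g_b^2)^{1/2}-(\mathbb Eg_b^2)^{1/2}\big|&\le\big|(\widehat{\mathbb E}_2-\mathbb E)g_b^2\big|^{1/2}\le\big(2\,\|(\widehat{\mathbb E}_2-\mathbb E)[z\otimes z]\|\big)^{1/2},\\
\big|(\mathbb Eg_b^2)^{1/2}-\mathcal L(b)^{1/2}\big|&\le\big(\mathbb E(\widehat p-p)^2\big)^{1/2}\le\big(m\,\mathbb E|\widehat p-p|\big)^{1/2}.
\end{aligned}
$$

The first and third lines are triangle inequalities in $L^2$. The second holds because $g_b^2$ is the quadratic form of $z\otimes z$ at $(b,-1)$, a vector of squared norm at most $2$.

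None of the final bounds depends on $b$, and each is $\lesssim\sqrt{\ell\varepsilon}$. For the first, use (8) and $\lambda_2\le\varepsilon$. For the second, use Lemma A.1 and $N_2^{-1/2}\le\varepsilon$. For the third, use Assumption 4.1(b). Adding the three lines proves the lemma. ∎
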